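# THE CRITICAL NOISE TAIL FOR A RARE COMPONENT IN ROBUST MIXED LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent recovery theorem for two-component mixed linear regression (MLR) with Gaussian covariates allows adversarial response outliers and independent errors of unknown law. It requires errors comparable to the component separation to be rarer than the smaller component. We determine how far this tail condition can be relaxed as the smaller proportion $p$ tends to zero. For $n=d\,p^{B-2}$ observations in dimension $d$ and outlier fraction $p^{1+K}$, with $0<B<1$ and $K>0$, we compute a critical tail curve. If the error tail lies below the curve by a power of $p$ at one threshold, both coefficients can be recovered. The estimator receives $p$, the outlier budget, and the order of magnitude of the separation, but not the error law. Conversely, an explicit error law, bounded by the curve outside a small neighborhood of zero, defeats every estimator once the sample size and budget are changed by logarithmic factors. A second curve is attained in polynomial time and is a barrier for low-degree polynomial estimators. For sub-Gaussian errors we obtain the exact exponent of $1/p$ in both sample complexities. The two exponents differ exactly when the squared signal-to-noise ratio exceeds $1/2$, and the low-degree exponent has infinitely many phase transitions.

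## 1 INTRODUCTION

Guarantees for robust MLR are most useful when they ask little about the noise. The analysis of the SARP-P estimator (Anonymous, 2026) assumes only that the errors are independent and obey a tail envelope $p_{\rm tail}$. Its Theorem 4.1 needs a threshold well below the separation $\Delta$ at which $p_{\rm tail}$ is a small fraction of the smaller mixing proportion. Errors above the threshold are charged to the outlier budget. The proportion is treated as a constant, so its cost in observations is left open.

This tail condition is most restrictive when one component is rare. For sub-Gaussian errors of scale $\sigma$, it forces $\Delta/\sigma\to\infty$ as $p\to0$. We ask which envelopes permit recovery for a given number of observations and a given number of outliers.

The answer rests on one structural fact: both components share the same errors. A rare observation has residual $\xi+\Delta Z$ from the dominant regression, where $Z$ is standard normal. To hide these residuals, the error law needs a thin layer of large errors. The rare component inherits that layer and produces still larger residuals, which need a thinner and wider layer. Recovery is possible when this cascade is forced through the envelope.

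We prove both directions of this statement. The cascade gives a least favorable error law, and it also shows that a scan over residual tails finds the rare component whenever the envelope excludes that law by a power of $p$.

### 1.1 Related Work

**Mixed regression with unequal proportions.** Chen et al. (2018) give minimax rates when both proportions are constants. Kwon & Caramanis (2020) prove local convergence of EM under Gaussian noise from $\widetilde O(d/p)$ observations, assuming $\Delta/\sigma\gtrsim p^{-1}\log^2(1/p)$. Zilber & Nadler (2023) analyze imbalanced mixtures at the population level. Cao et al. (2027) learn the joint law under Gaussian noise in polynomial time, with an unoptimized polynomial. These results do not address the worst case over a tail envelope.

**Sparse mixtures.** Thresholds of order $\sqrt{\log(1/p)}$ and self-normalized scans come from sparse mixture detection (Ingster, 1997; Donoho & Jin, 2004). Cai & Wu (2014) and Kotekal (2021) compute boundaries for given null and signal laws, and Arias-Castro et al. (2020) treat sparse dependence. Here the null law is chosen adversarially and determines the signal law by convolution. Spending the contamination on the most informative observations is an idea of Huber (1965).

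**Unknown noise and response outliers.** For a single regression, Compton & Schramm (2026) adapt to unknown noise by scanning residual scales. They and Diakonikolas et al. (2026) also threshold covariate projections in computationally inefficient estimators. We use both devices. Diakonikolas et al. (2025) prove statistical query lower bounds under oblivious contamination.

**Low-degree estimation.** Our computational bound adapts the cumulant method of Schramm & Wein (2022), with a reduction to equivariant polynomials as in Kunisky et al. (2024). Damian et al. (2024) prove low-degree detection bounds for single-index models. Such bounds are evidence of hardness, and they can fail to predict it (Jia & Vijayaraghavan, 2026).

### 1.2 Main Contributions

All results concern Gaussian covariates and sufficiently small $p$.

- Theorem 4.1 replaces the tail condition of SARP-P by an inequality at one threshold, which may be far above $\Delta$. The estimation error tends to zero with $p$.
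- Theorem 4.2 constructs error laws showing that the exponent in this inequality cannot be improved, for arbitrary estimators or for low-degree estimators.
- Corollary 5.1 computes the sample exponents for sub-Gaussian, bounded, and single-quantile envelopes. Outliers far less numerous than the rare observations can raise the sample complexity by a power of $1/p$.

## 2 PROBLEM FORMULATION

We use the model of Anonymous (2026). The covariates $x_i\sim N(0,I_d)$, labels $I_i\sim\mathrm{Bernoulli}(p)$, and errors $\xi_i$ are mutually independent. The errors need not be symmetric or identically distributed, and they satisfy $\mathbb P(|\xi_i|>\tau)\le p_{\rm tail}(\tau)$. Write $\beta_2^*=\beta_1^*+\Delta u$ with $\|u\|=1$, and put $Z_i=x_i^\top u$. The clean responses are

$$y_i^0=x_i^\top\beta_1^*+I_i\Delta Z_i+\xi_i. \tag{1}$$

An adversary who sees all these variables replaces the responses on a set $O$ with $|O|\le\epsilon n$, producing $y_1,\dots,y_n$. The loss $\mathcal E$ is the Euclidean distance from the estimated pair to $(\beta_1^*,\beta_2^*)$, minimized over the two orderings.

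Put $L=\log(1/p)$. We hold $\Delta$ fixed as $p\to0$, while $n$, $d$, $\epsilon$, and the envelope may vary. By rescaling, this amounts to supplying the order of magnitude of $\Delta$. Constants $C$ may change between lines and depend only on the parameters fixed in each theorem. We set $p^\infty=0$.

**The critical curve.** Fix $B\in(0,1)$, $K\in(0,\infty]$, and $\theta\in\{1,2\}$, and let $c=\min\{K,1-B\}$. The value $\theta=1$ will describe arbitrary estimators and $\theta=2$ efficient ones. A *chain* is a sequence $z_0,\dots,z_k\ge0$, with costs

$$\phi_0=0,\qquad \phi_{j+1}=B+2\phi_j+\theta z_j^2/2. \tag{2}$$

It is *admissible* if $\phi_k+z_k^2/2<c$. For $w\ge0$, define

$$\Psi_\theta(w)=\inf\{\phi_{k+1}:\ \text{the chain is admissible and } z_0+\dots+z_k>w\}, \tag{3}$$

where $\inf\varnothing=\infty$. The critical tail probability at the threshold $w\Delta\sqrt L$ is $p^{\Psi_\theta(w)}$.

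Unrolling (2) gives $\phi_k=(2^k-1)B+\frac\theta2\sum_{j<k}2^{k-1-j}z_j^2$. By the Cauchy–Schwarz inequality, its minimum subject to $\sum_{j<k}z_j=x$ is

$$(2^k-1)B+\frac{x^2}{2v_k},\qquad v_k=\frac{2-2^{1-k}}{\theta}. \tag{4}$$

For $k=0$ we have $x=0$, and the quadratic term is zero. In particular,

$$\Psi_2(w)=\min_{k\ge1}\Big\{(2^k-1)B+\frac{w^2}{2-2^{1-k}}\Big\}$$

if this minimum is below $B+2c$, and $\Psi_2(w)=\infty$ otherwise.

## 3 TAIL-WINDOW RECOVERY

The estimator fits the dominant component, selects a window in which the rare component is visible, and estimates $\Delta u$ from two moments in that window.

### 3.1 Anchor

Let $H_L$ be the Huber loss, whose derivative clips its argument to $[-L,L]$. Set

$$b\in\arg\min_\beta\sum_{i=1}^nH_L(y_i-x_i^\top\beta),\qquad r_i=y_i-x_i^\top b. \tag{5}$$

### 3.2 Windows

Let $\chi(x)=1/(1+e^{-Lx})$ and $\mathcal G=L^{-6}\mathbb Z\cap[-L,L]$. A *window* is a pair $(\psi,W)$, where $\psi(r)=\chi(\pm r-t)$ and $t\in\mathcal G$. The family $\mathcal W_2$ uses only $W\equiv1$. The family $\mathcal W_1$ also allows $W(x)=\chi(e^\top x-s)$, with $\|e\|=1$ and $s\in\mathcal G$.

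For a unit vector $h$, put $\delta_hW=(h^\top x)W-h^\top\nabla W$. For $(j,l)\in\{(0,0),(1,1),(0,2)\}$, define

$$T_{jl}(h)=\frac1n\sum_{i=1}^n\psi^{(j)}(r_i)\,(\delta_h^lW)(x_i). \tag{6}$$

The statistic $T_{00}$ does not depend on $h$, and $T_{11}(h)=h^\top S$ for a vector $S$. With $\zeta=\max\{d/n,p^3\}$, the uncertainty assigned to a window of mass $q$ is

$$N(q)=\sqrt{\zeta q}+pq+\zeta+\epsilon. \tag{7}$$

**Algorithm 1** Tail-window recovery

*Require:* the observations, $p$, $\epsilon$, and a family $\mathcal W_\theta$.

1. Compute $b$ from (5).
2. Select a window in $\mathcal W_\theta$ that maximizes $\|S\|/N(T_{00})$.
3. Put $h=S/\|S\|$ and return $\big(b,\ b+T_{02}(h)\,h/\|S\|\big)$.

With $\mathcal W_2$, the cost is one convex fit and $O(ndL^7)$ further arithmetic operations. With $\mathcal W_1$, step 2 searches over the sphere and is not claimed to be efficient.

## 4 FINITE-SAMPLE GUARANTEES AND LOWER BOUNDS

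**Theorem 4.1 (Recovery below the critical curve).** *Fix $\theta,B,K$ as in Section 2, together with $\Delta>0$, $w\ge0$, and a real number $\Phi>\Psi_\theta(w)$. There are $C,\gamma,p_*>0$ with the following property. Suppose $p\le p_*$, $d\ge1$, and*

$$n\ge d\,p^{B-2},\qquad \epsilon\le p^{1+K},\qquad p_{\rm tail}(w\Delta\sqrt L)\le p^\Phi. \tag{8}$$

*With probability at least $1-Cp$, simultaneously for all allowed outliers, Algorithm 1 with $\mathcal W_\theta$ has error $\mathcal E\le p^\gamma$. For $B\in(-1,0)$, the same conclusion holds with any fixed $\Phi>0$.*

As in the SARP-P theorem, the envelope is used at a single threshold, which the algorithm does not receive. No moment assumption is needed.

An estimator $F\in\mathbb R^d$ has *degree $D$* if it is square integrable and is a polynomial of total degree at most $D$ in the covariates. Its coefficients may be arbitrary functions of the responses.

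**Theorem 4.2 (Impossibility on the critical curve).** *Fix $\theta,B,K$ as in Section 2 and $\Delta>0$. There are $C,p_*>0$ such that each $p\le p_*$ admits a symmetric error law with*

$$\mathbb P(|\xi|>\tau)\le p^{\Psi_\theta(\tau/(\Delta\sqrt L))}\qquad(\tau\ge\Delta/L), \tag{9}$$

*and a replacement rule, for which the following holds for all $n,d$. The rule acts independently on each observation and alters its response with probability at most $L^Cp^{1+K}$. Let $\beta_1^*=0$ and let $u$ be uniform on the unit sphere.*

*(i) If $\theta=1$, every unit-vector estimator $\widehat u$ satisfies*

$$(\mathbb E\,\widehat u^\top u)^2\le L^C\,\frac{np^{2-B}}{d}.$$

*(ii) If $\theta=2$, every estimator $F$ of degree $D\ge1$ satisfies*

$$(\mathbb E\,F^\top u)^2\le L^CD^6\,\frac{1+np^{2-B}}{d}\ \mathbb E\|F\|^2.$$

These estimators may know $p$, $\Delta$, $\beta_1^*$, and the error law. If $\epsilon\ge L^{C+1}p^{1+K}$, the Markov inequality shows that the rule exceeds the budget with probability at most $1/L$. An adversary who abstains on that event is allowed by the model, and the resulting law is within $1/L$ in total variation.

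If also $n\le d\,p^{B-2}L^{-C-1}$, part (i) rules out $\mathcal E\le\Delta/4$ with probability $2/3$ uniformly in $u$. Indeed, normalizing the longer output vector would give $\mathbb E\,\widehat u^\top u\ge0.3-O(1/L)$. Part (ii) gives vanishing correlation when, for a fixed $\eta>0$,

$$n\le d\,p^{B-2+\eta},\qquad d\ge p^{-\eta},\qquad D\le p^{-\eta/7}.$$

**Proof mechanism.** Measure positions in units of $\Delta\sqrt L$, and suppose that the errors put mass $p^\phi$ near $w$. Rare observations with $Z\approx z\sqrt L$ then put mass $p^{1+\phi+z^2/2}$ near $w+z$. When $\phi+z^2/2<c$, this mass exceeds both $\epsilon$ and $d/n$. It stays hidden only if its square is below $d/n$ times the background mass, so the background must have mass at least $p^{B+2\phi+z^2}$.

This is recursion (2) with $\theta=2$. A search over directions can also restrict attention to $Z\approx z\sqrt L$. The restriction thins the background by $p^{z^2/2}$ and gives $\theta=1$. Appendices B and C prove the two theorems along these lines.

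## 5 EXAMPLES

Take $\epsilon=p^{1+K}$. We call $a_1$ the *statistical exponent* and $a_2$ the *low-degree exponent* of an envelope if both statements below hold for every $\eta>0$ as $p\to0$.

- Algorithm 1 with $\mathcal W_\theta$ is uniformly consistent when $n\ge d\,p^{-a_\theta-\eta}$.
- When $n\le d\,p^{-a_\theta+\eta}$, an instance of Theorem 4.2 obeys the envelope, respects the budget with probability tending to one, and has vanishing correlation. For $\theta=2$, this is asserted for $d\ge p^{-\eta}$ and $D\le p^{-\eta/14}$.

**Corollary 5.1 (Exact exponents).** *Let $v_k$ be as in (4).*

*(i) Sub-Gaussian errors. Let $p_{\rm tail}(\tau)=\min\{1,2e^{-\tau^2/(2\sigma^2)}\}$, with $\lambda=\Delta^2/\sigma^2$ fixed. Let $\mu_k$ be the positive part of the largest eigenvalue of*

$$\begin{pmatrix}\lambda v_k-2&\lambda\sqrt{v_k}\\ \lambda\sqrt{v_k}&\lambda-\theta\end{pmatrix}. \tag{10}$$

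*Then*

$$a_\theta=2-g\min\Big\{K,\frac1{1+g}\Big\},\qquad g=\max_{k\ge0}\frac{\mu_k}{2^{k+1}-1+(2^k-1)\mu_k}. \tag{11}$$

*We have $a_\theta=2$ exactly when $\lambda\le\theta/2$, and $a_1<a_2$ exactly when $\lambda>1/2$. Without outliers,*

$$a_2=\frac{(2^{k+1}-1)^2\lambda}{2^k\{(2^{k+1}-1)\lambda-1\}}\qquad\text{for }\lambda_k\le\lambda<\lambda_{k-1}, \tag{12}$$

*where $\lambda_{-1}=\infty$ and $\lambda_k=1+(2^{k+1}-1)^{-1}+(2^{k+2}-1)^{-1}$.*

*(ii) Bounded errors. Let $\epsilon=0$ and $|\xi_i|\le\Delta\sqrt{2\varrho L}$, with $\varrho>0$ fixed. Then*

$$a_\theta=2-\max_{k\ge0}2^{-k}\Big(1-\frac{\varrho}{1+v_k}\Big)_+.$$

*(iii) One quantile. Assume only $\mathbb P(|\xi_i|>s\Delta)\le p^\alpha$, with $s>0$ and $\alpha\in(0,1)$ fixed. Then $a_1=a_2=2-\alpha$.*

The transition points $7/3,\ 31/21,\ 127/105,\dots$ in (12) accumulate at $\lambda=1$. Each marks one more step in the decisive chain. Part (iii) concerns the form of tail condition used for SARP-P. It shows that the exceedance probability may be much larger than $p$, at a proportional cost in observations.

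**Table 1:** Exponents $a$ in $n=d\,p^{-a}$ for the sub-Gaussian envelope, computed from (11).

| $\Delta^2/\sigma^2$ | Outlier fraction | Statistical | Low-degree |
|---|---|---|---|
| $1$ | $0$ | $1.854\ldots$ | $2$ |
| $2$ | $0$ | $3/2$ | $9/5$ |
| $2$ | $p^{5/4}$ | $7/4$ | $31/16$ |
| $4$ | $0$ | $5/4$ | $4/3$ |

## 6 CONCLUSION

For a rare component, the tail condition in robust two-component MLR can be relaxed to the curve (3), and its exponent cannot be relaxed further. The results identify powers of $p$. They do not optimize logarithmic factors or treat fixed proportions. The statistical lower bound is unconditional, while the computational lower bound covers only low-degree estimators.

## A AUXILIARY RESULTS

Throughout the appendices, $p$ is sufficiently small. We use four standard facts.

**(F1)** If $X$ is an $m\times d$ standard Gaussian matrix, then with probability at least $1-2e^{-x^2/2}$ every unit $h$ satisfies $\big|\|Xh\|-\sqrt m\big|\le\sqrt d+x$ (Davidson & Szarek, 2001).

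**(F2)** Suppose independent variables satisfy $n^{-1}\sum_i\mathbb E|Y_i|^m\le m!A^mq$ for all integers $m\ge2$. With probability at least $1-2e^{-x}$, their average is within $CA(\sqrt{qx/n}+x/n)$ of its mean (Boucheron et al., 2013, Theorem 2.10).

**(F3)** For smooth bounded functions with bounded derivatives, Gaussian integration by parts gives $\mathbb E[G\,\delta_h^lW]=\mathbb E[W\,(h^\top\nabla)^lG]$.

**(F4)** Suppose a polynomial map satisfies $F(Ux_1,\dots,Ux_n)=UF(x_1,\dots,x_n)$ for every orthogonal $U$. Then $F$ is a linear combination of vectors $x_r$ multiplied by monomials in the inner products $x_i^\top x_j$ (Weyl, 1939).

Direct calculation also gives, for $j\le3$,

$$|\chi^{(j)}|\le L^j\chi,\qquad \chi(x+x')\le e^{L|x'|}\chi(x),\qquad \tfrac12\mathbb I\{x\ge0\}\le\chi(x)\le\mathbb I\{x>-10\}+p^{10}. \tag{13}$$

## B PROOF OF THEOREM 4.1

We control the anchor, control all windows on one event, and then show that some window carries a visible signal. Under (8), $p^3\le\zeta\le p^{2-B}\le p$ and $n\zeta\ge d$.

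### B.1 The anchor

**Lemma B.1 (Design and anchor bounds).** *Let $X$ be the design matrix and $X_A$ its rows in $A$. With probability at least $1-Cp$, the eigenvalues of $X^\top X/n$ lie in $[3/4,5/4]$, every set $A$ of size $\alpha n$ satisfies*

$$\|X_A\|_{\rm op}^2/n\le C\{\alpha\log(e/\alpha)+\zeta L\}, \tag{14}$$

*and $\|b-\beta_1^*\|\le\rho:=L^2(p+\sqrt\zeta)$ for all allowed outliers.*

*Proof.* The eigenvalue bound follows from (F1). For (14), apply (F1) with $x^2/2=2|A|\log(en/|A|)+n\zeta L$ and sum over nonempty $A$.

By the Chernoff and Hoeffding inequalities, with probability $1-O(p)$ at most $2pn$ rows have $I_i=1$, and at most $(p^\Phi+1/L)n$ rows have $|\xi_i|\ge L/2$.

Given the errors, $n^{-1}\sum_iH_L'(\xi_i)x_i$ is centered Gaussian with covariance at most $L^2I_d/n$. Its norm is therefore at most $CL^{3/2}\sqrt\zeta$ with probability $1-O(p)$. The negative gradient of the averaged Huber loss at $\beta_1^*$ differs from this vector only through the at most $3pn$ rare or replaced rows. By (14) and the Cauchy–Schwarz inequality, the difference has norm at most $CL^{3/2}p$.

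If $\|\beta-\beta_1^*\|\le1$, at most $5n/L^2$ rows have $|x_i^\top(\beta-\beta_1^*)|\ge L/2$. Hence all but $o(n)$ residuals at $\beta$ lie in $(-L,L)$. By (14), the exceptional rows contribute at most $1/4$ to $X^\top X/n$ in operator norm. The averaged loss is thus $1/2$-strongly convex on this unit ball. Since it is globally convex, its minimizer is within $CL^{3/2}(p+\sqrt\zeta)\le\rho$ of $\beta_1^*$. □

### B.2 Uniform control of the windows

Let $\xi$ have the average of the $n$ error laws, independently of a generic covariate $x$ and label $I$, and let $Z=x^\top u$. For a window, put

$$Q=\mathbb E[\psi(\xi+I\Delta Z)W(x)],\qquad M=\mathbb E[\psi''(\xi+\Delta Z)W(x)].$$

By (F3), the means of (6) with clean responses and $b=\beta_1^*$ are

$$\overline T_{00}=Q,\qquad \overline T_{11}(h)=p\Delta(h^\top u)M,\qquad \overline T_{02}(h)=p\Delta^2(h^\top u)^2M. \tag{15}$$

The dominant component contributes nothing to the last two means, whatever the error law.

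**Lemma B.2 (Relative deviations).** *With probability at least $1-Cp$, all windows in $\mathcal W_1$, unit vectors $h$, and allowed outliers satisfy*

$$|T_{jl}(h)-\overline T_{jl}(h)|\le L^CN(Q),\qquad L^{-C}\le N(T_{00})/N(Q)\le L^C. \tag{16}$$

*Proof.* By (13), a summand of (6) is bounded in absolute value by

$$CL^2\{1+(h^\top x_i)^2\}\,\psi(r_i)W(x_i). \tag{17}$$

By (14), restoring the clean responses changes $T_{jl}$ by at most $L^C(\epsilon+\zeta)$. It remains to treat clean responses uniformly over anchors $\beta$ with $\|\beta-\beta_1^*\|\le\rho$.

*Fixed parameters.* Let $Y_i(\beta)$ be the clean summand, and put $V_i=\psi(\xi_i+I_i\Delta Z_i)W(x_i)\in[0,1]$. The average of $\mathbb EV_i$ is $Q$. The event

$$E_i=\{|h^\top x_i|\le L,\ |x_i^\top(\beta-\beta_1^*)|\le\rho L\}$$

fails with probability at most $4e^{-L^2/2}$. Since $\rho L^2\le1$, (13) and the mean value theorem give, on $E_i$,

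$$|Y_i(\beta)|\le CL^4V_i,\qquad |Y_i(\beta)-Y_i(\beta_1^*)|\le CL^6\rho V_i.$$

At either anchor, (17) and the Cauchy–Schwarz inequality give $\mathbb E[|Y_i|^m\mathbb I_{E_i^c}]\le m!(CL^2)^mp^{10}$ for $m\ge1$.

The bias caused by the anchor is therefore at most $L^C(\rho Q+p^{10})\le L^CN(Q)$. Moreover, (F2) applies with $A=CL^4$ and $q=Q+p^{10}$. For any constant $C'$, the deviation is at most $L^CN(Q)$ with probability $1-2e^{-C'dL}$.

*All parameters.* Take nets of mesh $p^{10}$ for $\beta$, $h$, and $e$. Together with the grids and signs, they have at most $e^{CdL}$ elements, so a union bound applies for large $C'$.

Move arbitrary parameters to their nearest net points. By the eigenvalue bound, at most $6p^{10}n$ rows change any of $x_i^\top\beta$, $x_i^\top h$, $x_i^\top e$ by more than $p^5$. By (14) and (17), those rows contribute at most $L^C\zeta$ at either parameter value. Every other summand changes by at most $L^Cp^5\{1+(h^\top x_i)^2\}$. The population quantities change by at most $L^Cp^{10}$, so $N(Q)$ changes by at most $\zeta$. This proves the first bound in (16).

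For $T_{00}$, that bound implies $|T_{00}-Q|\le Q/2+L^C(\zeta+\epsilon)$. Substituting into (7) proves the second. □

### B.3 The cascade forces a visible window

**Lemma B.3 (A visible window).** *Under the hypotheses of Theorem 4.1, there is $\gamma_0>0$ such that, for all small $p$, some window in $\mathcal W_\theta$ satisfies $p|M|\ge p^{-\gamma_0}N(Q)$.*

*Proof.* Suppose not. There is then a sequence of instances with $p\to0$ along which every window satisfies

$$p|M|\le p^{-o(1)}\big\{\sqrt{p^{2-B}Q}+pQ+p^{1+c}\big\}, \tag{18}$$

where $c=\min\{K,1-B\}$. The window families are invariant under sign changes, so we may assume $\mathbb P(\xi\ge0)\ge1/2$.

Call $(w',\phi)$ *attained* if $\mathbb P(\xi\ge\tau)\ge p^{\phi+o(1)}$ for some $\tau=(w'+o(1))\Delta\sqrt L$. The pair $(0,0)$ is attained.

*Claim.* Suppose $(w',\phi)$ is attained, $z\ge0$, and $c':=\phi+z^2/2<\min\{c,\Phi\}$. Then the following pair is attained:

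$$\big(w'+z,\ \ \max\{B+2c',\,c'\}-(2-\theta)z^2/2\big). \tag{19}$$

To prove the claim, round $\tau+z\Delta\sqrt L$ and $z\sqrt L$ down to grid points $t_0$ and $s$. Take $W=\chi(Z-s)$ if $\theta=1$, and $W\equiv1$ if $\theta=2$. In both cases (13) gives $\mathbb EW=p^{(2-\theta)z^2/2+o(1)}$.

The function $R(t)=\mathbb E[\chi(\xi+\Delta Z-t)W]$ is positive and decreasing, and $R''(t)$ is the value of $M$ at threshold $t$. By (13) and (8),

$$R(t_0)\ge\tfrac14\mathbb P(\xi\ge\tau)\,\mathbb P(Z\ge z\sqrt L)\ge p^{c'+o(1)},\qquad R(L-1)\le p^\Phi+2p^{10}.$$

By the mean value theorem, both $R$ and $|R'|$ are at most $R(L-1)$ at some point of $[L-1,L]$. Taylor expansion from that point gives

$$R(t_0)\le(1+2L)R(L-1)+2L^2\max_{[t_0,L]}|R''|.$$

The first term is $o(R(t_0))$ because $c'<\min\{\Phi,2\}$. Also $|R'''|\le L^3R(t_0)$ on $[t_0,L]$, and the grid has mesh $L^{-6}$. Hence some grid point $t\ge t_0$ satisfies

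$$|M|\ge R(t_0)/(4L^2)\ge p^{c'+o(1)}.$$

For this window, $Q\le Q_1+pR(t_0)\le Q_1+4L^2p|M|$, where $Q_1=\mathbb E\chi(\xi-t)\,\mathbb EW$. Insert this bound into (18). Since $c'<c\le1-B$, each term that does not involve $Q_1$ is smaller than $p|M|$ by a fixed power of $p$. Consequently

$$Q_1\ge p^{o(1)}\min\{p^BM^2,\ |M|\}\ge p^{\max\{B+2c',\,c'\}+o(1)}.$$

Divide by $\mathbb EW$ and use $\mathbb E\chi(\xi-t)\le\mathbb P(\xi\ge t_0-10)+p^{10}$. The exponent in (19) is below $3$, so the term $p^{10}$ is negligible. This proves the claim.

For $B>0$, choose an admissible chain with $\sum_jz_j>w$ and $\phi_{k+1}<\Phi$. We have $\phi_j+z_j^2/2\le\phi_{j+1}$ for every $j$, so the claim applies at each step. Formula (19) then reduces to recursion (2). Thus $(\sum_jz_j,\phi_{k+1})$ is attained, which contradicts the tail condition in (8).

For $B<0$, use the claim with $\theta=2$, which is allowed because $\mathcal W_2\subset\mathcal W_1$. While $c'\le-B$, a step increases the cost by only $z^2/2$. Take $m$ steps of size $(w+1)/m$, with $m$ so large that $(w+1)^2/(2m)<\min\{-B,c,\Phi\}$. This again contradicts (8). □

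*Proof of Theorem 4.1.* By (15) and (16), every window satisfies $\|S-p\Delta Mu\|\le L^CN(Q)$. Lemma B.3 and the comparison of $N(T_{00})$ with $N(Q)$ show that the selected window has $N(Q)/\|S\|\le L^Cp^{\gamma_0}$. Hence $h=S/\|S\|$ is within $L^Cp^{\gamma_0}$ of $u$ or of $-u$.

Since $T_{11}(h)=\|S\|$, the same bounds give

$$\big|T_{02}(h)/\|S\|-\Delta h^\top u\big|\le L^Cp^{\gamma_0}.$$

For either sign, $T_{02}(h)h/\|S\|$ is within $L^Cp^{\gamma_0}$ of $\Delta u$. Add the anchor error $\rho$ and take $\gamma<\min\{\gamma_0,1/2\}$. □

## C PROOF OF THEOREM 4.2

We construct the error law and then prove the two bounds. Rescale so that $\Delta=1$, and let $\varphi$ be the standard normal density.

### C.1 The least favorable law

Write $\Psi=\Psi_\theta$, which is nondecreasing. By (4), an admissible chain has $(\sum_jz_j)^2\le2(1+v_k)c<6$. Thus $\Psi(w)=\infty$ for $w\ge3$. Define

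$$f(x)=(1-m)\frac L2\,\mathbb I\{|x|\le1/L\}+\frac1L\,p^{\Psi(|x|/\sqrt L)}, \tag{20}$$

where $m\le6/\sqrt L$ is the integral of the second term. This symmetric density vanishes outside $[-3\sqrt L,3\sqrt L]$, and monotonicity of $\Psi$ gives (9).

Put $V(x)=0$ for $|x|\le1/L$, and $V(x)=L\Psi(|x|/\sqrt L)$ otherwise. Then

$$L^{-1}e^{-V}\le f\le Le^{-V}. \tag{21}$$

The *hidden region* is $G=\{(x,z):V(x)+z^2/2\le cL-1\}$, a subset of $[-3\sqrt L,3\sqrt L]^2$. We also write $G$ for the event $(\xi,Z)\in G$.

**Lemma C.1 (Masking and remaining mass).** *For $(x,z)\in G$,*

$$V(x+z)\le BL+2V(x)+\theta z^2/2+1. \tag{22}$$

*For $D\ge1$, put $U=|Z|+\sqrt D$ and $\Gamma=8(L+D)$. Then*

$$\mathbb E[U^{2k}\mathbb I_{G^c}]\le L^Cp^c\,\Gamma^k\qquad(0\le k\le D). \tag{23}$$

Inequality (22) supplies background mass for each rare residual arising from $G$. Inequality (23) bounds what is left.

*Proof.* Suppose $|x|>1/L$. Append the step $|z|/\sqrt L$ to a chain that nearly attains $\Psi(|x|/\sqrt L)$. The new chain is admissible by the definition of $G$, and its sum exceeds $|x+z|/\sqrt L$. This gives (22).

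If $|x|\le1/L$, then $(x+z)^2/2\le z^2/2+1/2<cL$. A one-step chain with $z_0$ slightly above $|x+z|/\sqrt L$ gives (22).

On $G^c$, (21) gives

$$f(x)\varphi(z)\le L\min\{ep^c,\,e^{-z^2/2}\}\le eLp^c\exp\{-(|z|-\sqrt{2cL})_+^2/2\}.$$

Multiply by $(|z|+\sqrt D)^{2k}$ and integrate over $|x|\le3\sqrt L$ and all $z$. The $L^{2k}$ norm of a standard normal is at most $\sqrt{2k}$, so the result is at most $CL^2p^c(\sqrt{2L}+\sqrt D+\sqrt{2k})^{2k}$. This proves (23). □

**Replacement rule.** Let $A=\{I=1\}$, $A_1=A\cap G$, and $A_2=A\cap G^c$.

- If $K<1-B$, replace the response on $A_2$ by an independent draw from $f$. Here $c=K$, so $\mathbb P(A_2)\le L^Cp^{1+K}$ by (23).
- If $K\ge1-B$, replace nothing. Here $p^{1+c}=p^{2-B}$.

In both cases the response has density at least $(1-p)f$.

### C.2 Arbitrary estimators

*Proof of Theorem 4.2(i).* Let $P_u$ be the law of one observation. Under the reference law $P_0$, let the covariate be standard Gaussian and let $y\sim f$ independently. Put

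$$\ell=\frac{f(y-Z)}{f(y)}\,\mathbb I\{(y-Z,Z)\in G\}.$$

By (22), $f(y)>0$ whenever the indicator is one. Equations (21) and (22), with $\theta=1$, give

$$\mathbb E_0\ell^2=\iint_G\frac{f(x)^2\varphi(z)}{f(x+z)}\,dx\,dz\le L^Cp^{-B}.$$

With replacement, $dP_u/dP_0=1+p(\ell-\mathbb E_0[\ell\mid Z])$. Hence $\mathrm{KL}(P_u\|P_0)\le\chi^2(P_u\|P_0)\le L^Cp^{2-B}$.

Without replacement, put $r=\mathbb P(A_2)$ and write $P_u=(1-r)P'+rP''$ by conditioning on $A_2^c$ and $A_2$. Since $dP'/dP_0=(1-p+p\ell)/(1-r)$, we again have $\mathrm{KL}(P'\|P_0)\le L^Cp^{2-B}$.

Let $P_1=N(0,I_{d+1})$. Then $dP''/dP_1\le3Le^{y^2/2}/\mathbb P(G^c)$, and $|y|\le3\sqrt L+|Z|$ on $A_2$. Using (23) with $D=1$ gives $r\,\mathrm{KL}(P''\|P_1)\le L^Cp^{1+c}$. By joint convexity,

$$\mathrm{KL}\big(P_u\,\|\,(1-r)P_0+rP_1\big)\le L^Cp^{2-B}.$$

In both cases the reference law does not depend on $u$. The mutual information $\mathcal I$ between $u$ and the sample is therefore at most $nL^Cp^{2-B}$.

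For a fixed unit vector $h$, comparison with Gaussian moments gives $\mathbb Ee^{th^\top u}\le e^{t^2/(2d)}$. The Donsker–Varadhan inequality then yields $t\,\mathbb E\,\widehat u^\top u\le\mathcal I+t^2/(2d)$ for every real $t$. Optimizing over $t$ gives $(\mathbb E\,\widehat u^\top u)^2\le2\mathcal I/d$. □

### C.3 Low-degree estimators

Let $\mathrm{He}_k$ be the monic Hermite polynomial for the standard normal law.

**Lemma C.2 (A correlation bound).** *Let $u$ be uniform on the sphere, and let $(Z_i,y_i)$ be i.i.d. and independent of $u$. Let $x_i=Z_iu+(I_d-uu^\top)g_i$, where the $g_i$ are independent standard Gaussian vectors. Suppose $\Gamma\ge1$ and functions $m_0=1,m_1,\dots,m_D$ satisfy $m_jm_k\le m_{j+k}$ for $j+k\le D$, together with*

$$|\mathbb E[\mathrm{He}_k(Z)\mid y]|\le m_k(y),\qquad \mathbb E\,m_k(y)^2\le J\Gamma^k\qquad(1\le k\le D).$$

*Put $q=2D^4\Gamma^2\max\{1,nJ\}/d$. Every estimator $F$ of degree $D$ satisfies $(\mathbb EF^\top u)^2\le2q\,\mathbb E\|F\|^2$.*

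*Proof.* We may assume $q\le1/2$, so $d\ge2D$. Condition on all responses until the last step.

*Symmetry.* Averaging $F$ over the orthogonal group makes it equivariant. This preserves $\mathbb EF^\top u$ and does not increase $\mathbb E\|F\|^2$.

Let $\mathsf H$ be the linear map that replaces each monomial by the corresponding product of Hermite polynomials. Equivalently, $(\mathsf HP)(X)=\mathbb E\,P(X+\mathrm iX')$ for a standard Gaussian $X'$. Thus $\mathsf H$ commutes with the orthogonal group and is a bijection on polynomials of degree at most $D$. By (F4),

$$F=\sum_{r,H}a_{r,H}\,\mathsf H\big(x_rG_H(x)\big),\qquad G_H(x)=\prod_{\{i,j\}\in H}x_i^\top x_j.$$

Here $H$ is a multigraph on $[n]$, loops allowed, with $2|H|+1\le D$. We treat $H$ as a multi-index of edge multiplicities.

By equivariance, take $u$ to be the first coordinate vector. Write $x_i=(Z_i,w_i)$, where $w_i$ is standard Gaussian in $\mathbb R^{d-1}$. With $Z^H=\prod_{\{i,j\}\in H}Z_iZ_j$,

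$$G_H(x)=\sum_{T\le H}\binom HT Z^{H-T}G_T(w).$$

*Cumulants.* Define $\mathcal L(\prod_iZ_i^{k_i})=\prod_i\mathbb E[\mathrm{He}_{k_i}(Z_i)\mid y_i]$. Let $F_\perp$ denote the last $d-1$ coordinates of $F$. Then

$$\mathbb EF^\top u=\sum_{r,H}a_{r,H}\mathcal L(Z_rZ^H),\qquad \mathbb E[F_\perp\mid w]=\sum_{r,T}b_{r,T}\,\mathsf H\big(w_rG_T(w)\big),$$

where $b_{r,T}=\sum_{H\ge T}\binom HTa_{r,H}\mathcal L(Z^{H-T})$. Define $\kappa_{r,T}$ recursively by

$$\mathcal L(Z_rZ^H)=\sum_{T\le H}\binom HT\kappa_{r,T}\,\mathcal L(Z^{H-T}). \tag{24}$$

Substitution gives $\mathbb EF^\top u=\sum_{r,T}b_{r,T}\kappa_{r,T}$.

*Norm.* Fix $(r,T)$ with $t=|T|$. In the expansion of $w_rG_T(w)$, retain the terms in which the output and the $t$ edges use $t+1$ distinct coordinates. Each retained pair of an output coordinate and a monomial determines $(r,T)$ and has coefficient $T!$. There are $(d-1)\cdots(d-1-t)/T!$ such pairs.

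Distinct Hermite products are orthogonal and have norm at least one. The Jensen inequality therefore gives

$$\mathbb E\|F\|^2\ge\sum_{r,T}b_{r,T}^2\,(d/2)^{|T|+1}.$$

By the Cauchy–Schwarz inequality,

$$(\mathbb EF^\top u)^2\le\Sigma(y)\,\mathbb E\|F\|^2,\qquad \Sigma(y)=\sum_{r,T}\kappa_{r,T}^2\,(2/d)^{|T|+1}. \tag{25}$$

*Disconnected graphs.* We show by induction on $|T|$ that $\kappa_{r,T}=0$ unless every edge is connected to $r$. Let $T_1\ne T$ be the component of $r$. The functional $\mathcal L$ factorizes over disjoint vertex sets. Multiplying (24) for $T_1$ by $\mathcal L(Z^{T-T_1})$ gives

$$\mathcal L(Z_rZ^T)=\sum_{T'\le T_1}\binom T{T'}\kappa_{r,T'}\mathcal L(Z^{T-T'}).$$

In (24) for $T$, all other proper subgraphs contribute zero by induction. Hence $\kappa_{r,T}=0$.

*Connected graphs.* Let $k_i$ be the exponent of $Z_i$ in $Z_rZ^T$. Induction in (24) gives

$$|\kappa_{r,T}|\le(t+1)^t\prod_im_{k_i}(y_i).$$

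The induction uses $m_jm_k\le m_{j+k}$ and $1+\sum_{s<t}\binom ts(s+1)^s\le(t+1)^t$.

Now average over the responses. A connected rooted graph with $t$ edges has $j\le t+1$ vertices, and there are at most $n^jj^{2t}$ such graphs. Since $\sum_ik_i=2t+1$,

$$\mathbb E\Sigma(y)\le\sum_{2t+1\le D}\ \sum_{j=1}^{t+1}(nJ)^j(t+1)^{4t}\Gamma^{2t+1}(2/d)^{t+1}\le\sum_{t\ge0}q^{t+1}\le2q.$$

Take square roots in (25) and apply the Cauchy–Schwarz inequality over $y$. □

*Proof of Theorem 4.2(ii).* Take $m_k(y)=\mathbb E[U^k\mathbb I_A\mid y]$ for $k\ge1$. On $A^c$, the response is independent of $Z$, so $A^c$ contributes nothing to $\mathbb E[\mathrm{He}_k(Z)\mid y]$. The representation $\mathrm{He}_k(z)=\mathbb E(z+\mathrm iZ')^k$ gives $|\mathrm{He}_k(Z)|\le U^k$ for $k\le D$. Thus $|\mathbb E[\mathrm{He}_k(Z)\mid y]|\le m_k(y)$.

For $j,k\ge1$, the Hölder inequality gives $m_j\le m_{j+k}^{j/(j+k)}$, and hence $m_jm_k\le m_{j+k}$. It remains to bound $\mathbb E\,m_k^2$.

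On $A_1$, the response has subdensity $p\,s(y)$, where

$$s(y)=\int f(y-z)\varphi(z)\,\mathbb I\{(y-z,z)\in G\}\,dz.$$

Equations (21) and (22), with $\theta=2$, give $s(y)^2\le L^Cp^{-B}f(y)$. Since $U^2\le\Gamma$ on $G$ and $f$ vanishes outside $[-3\sqrt L,3\sqrt L]$,

$$\mathbb E\big(\mathbb E[U^k\mathbb I_{A_1}\mid y]\big)^2\le\Gamma^k\frac{p^2}{1-p}\int_{f>0}\frac{s^2}{f}\le L^Cp^{2-B}\Gamma^k.$$

For $A_2$ there are two cases. Without replacement, the Jensen inequality and (23) bound the corresponding quantity by $L^Cp^{1+c}\Gamma^k=L^Cp^{2-B}\Gamma^k$. With replacement, the response on $A_2$ is a fresh draw from $f$, so

$$\mathbb E[U^k\mathbb I_{A_2}\mid y]\le\frac{p}{1-p}\,\mathbb EU^k\le2p\,\Gamma^{k/2}.$$

Lemma C.2 therefore applies with $J=L^Cp^{2-B}$. Since $\Gamma\le16LD$, the stated bound follows. □

## D PROOF OF COROLLARY 5.1

For each envelope we find a critical value $B_*$. Theorem 4.1 applies for $B$ just below $B_*$, using its last sentence when $B_*=0$. The law in Theorem 4.2 obeys the envelope for $B$ just above $B_*$. Each envelope equals one on $[0,\Delta/L]$, so only (9) needs to be checked. Then $a_\theta=2-B_*$.

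**Sub-Gaussian errors.** The envelope at $w\Delta\sqrt L$ is $\min\{1,2p^{\lambda w^2/2}\}$. Theorem 4.1 applies if some admissible chain has $\phi_{k+1}<\lambda(\sum_jz_j)^2/2$. Otherwise $\Psi_\theta(w)\ge\lambda w^2/2$ for all $w$, and (9) implies the envelope.

In (4), write $x=\sqrt{v_k}\,y$ and $z=z_k$. Such a chain exists exactly when some $k$ and $y,z\ge0$ satisfy

$$y^2+z^2<2\{c-(2^k-1)B\},\qquad \lambda(\sqrt{v_k}\,y+z)^2-2y^2-\theta z^2>2(2^{k+1}-1)B.$$

The quadratic form has matrix (10), which has a nonnegative leading eigenvector. The condition is thus $\mu_k\{c-(2^k-1)B\}>(2^{k+1}-1)B$ for some $k$, or equivalently $B<gc$. The maximum defining $g$ exists because its terms are nonnegative and tend to zero.

Solving $B<g\min\{K,1-B\}$ gives $B_*=g\min\{K,1/(1+g)\}$. For $B>B_*$, the inequality $B>gc$ survives a small increase of a finite $K$. This increase absorbs the factor $L^C$ in the replacement rate, and (11) follows.

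Matrix (10) has a positive eigenvalue exactly when $\lambda(v_k/2+1/\theta)>1$. Since $v_k\uparrow2/\theta$, we have $g>0$ exactly when $\lambda>\theta/2$. For $\theta=2$, the leading eigenvector is proportional to $(\sqrt{v_k},1)$. Evaluating the form for $\theta=1$ at this vector shows that every positive $\mu_k$ strictly increases. Since $B_*$ is strictly increasing in $g$, we get $a_1<a_2$ exactly when $\lambda>1/2$.

For $\theta=2$ and $m=2^k$, the $k$th term in (11) is the positive part of

$$g_k=\frac{(2m-1)\lambda-2m}{m+(m-1)(2m-1)\lambda}.$$

Cross-multiplication shows that $g_k\ge g_{k+1}$ exactly when $\lambda\ge\lambda_k$. The sequence $\lambda_k$ decreases to one, so $g=g_k$ on $[\lambda_k,\lambda_{k-1})$. Substituting into $a_2=1+1/(1+g)$ gives (12).

**Bounded errors.** Theorem 4.1 applies when $\Psi_\theta(\sqrt{2\varrho})<\infty$, and otherwise (9) gives the required support. By (4), finiteness is equivalent to $(1+v_k)\{c-(2^k-1)B\}>\varrho$ for some $k$. With $c=1-B$, this reads $B<2^{-k}\{1-\varrho/(1+v_k)\}$.

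**One quantile.** We always have $\Psi_\theta\ge B$, so (9) implies the envelope when $B\ge\alpha$. If $0<B<\alpha$, a one-step chain gives $\Psi_\theta(w)\le B+\theta w^2/2<\alpha$ for small $w>0$. Theorem 4.1 then applies with $\Phi=\alpha$. □
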